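# The Cost of Learning from Generative Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ling showed that DNF formulas become PAC-learnable when the learner is given $p$ positive examples such that each term is the least general generalization of at most $r$ of them. His algorithms try all choices of $r$ examples. We study how much of this search can be avoided, for fixed $r\ge2$, assuming the randomized Strong Exponential Time Hypothesis. For learners that output a DNF or a union of halfspaces, of any size, the best exponent of $p$ in the running time is exactly $r$. For learning $k$-term DNF by $k$-term DNF, it is exactly $r-1$ when $k=2$ and exactly $r(k-1)$ when $3\le k\le r$. For statistical queries of tolerance $p^{-o(1)}$, we show that general DNF needs $p^{r-o(1)}$ queries, with no complexity assumption and no restriction on the hypothesis.

## 1 Introduction

A teacher who supplies good examples without pointing them out leaves the learner with a search problem. In the model of [Ling, 1991], the learner receives a set of $p$ positive examples, and each term of the target DNF is the least general generalization (*lgg*) of at most $r$ of them. Ling's algorithms form all these generalizations and use random examples to choose among them. His time bounds have exponent $r+1$ in $p$ for general DNF, and $(r+1)(k+1)$ for $k$-term DNF. He remarks, without proof, that the enumeration is unavoidable in the worst case, so that $r$ must be constant.

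We determine how far these exponents can be lowered. Our main result is that, under the randomized Strong Exponential Time Hypothesis (SETH), no learner that outputs a DNF, or even a union of halfspaces, achieves an exponent below $r$. The hypothesis may be as large as the running time allows, and the required error is a sufficiently small constant. The exponent $r$ is attained. Under the weaker randomized Exponential Time Hypothesis (ETH), such learners cannot run in polynomial time when $r$ tends to infinity, however slowly. This proves Ling's remark for these learners under these assumptions.

We then turn to learning $k$-term DNF by $k$-term DNF, where part of the enumeration can be saved. The table summarizes the exponents for $r\ge2$.

| Target | Hypothesis | Ling | Upper bound | Lower bound (SETH) |
|---|---|---|---|---|
| DNF | DNF or union of halfspaces | $r+1$ | $r$ | $r$ |
| 2-term DNF | 2-term DNF | $3(r+1)$ | $r-1$ | $r-1$ |
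| $k$-term DNF, $3\le k\le r$ | $k$-term DNF | $(r+1)(k+1)$ | $r(k-1)$ | $r(k-1)$ |
| $k$-term DNF, $k>r$ | $k$-term DNF | $(r+1)(k+1)$ | $r(k-1)$ | $k(r-1)$ |

Finally, we give an unconditional bound for statistical query learners with arbitrary hypotheses.

Hardness of learning DNF without good examples has been studied extensively. Learning $k$-term DNF by $k$-term DNF is NP-hard [Pitt and Valiant, 1988]. The work closest to ours is [Alekhnovich *et al.*, 2008], which shows that learning DNF by unions of halfspaces is NP-hard for inverse polynomial error. We borrow their product of colouring instances, including the device of adding an edge to one block and emptying another. Ghoshal and Saket [2019] obtain hardness of weak learning by constantly many halfspaces. Superpolynomial bounds are known under ETH for restricted hypotheses [Koch *et al.*, 2023, Cavalar *et al.*, 2026], and under cryptographic assumptions for arbitrary ones [Daniely and Vardi, 2021, Vardi, 2026]. These results do not determine the exponent in Ling's model, and we know of no earlier lower bound for generative presentations. Splitting an assignment into $r$ parts to obtain exponent $r$ is a standard idea [Pătraşcu and Williams, 2010]. Other tools are credited where they are used.

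## 2 Ling's Generative Presentations

We identify an example in $\{0,1\}^n$ with the set of variables it makes true. For a nonempty family $S$ of examples, $lgg(S)$ is the conjunction of all literals true throughout $S$. Thus

$$x \text{ satisfies } lgg(S)\iff \bigcap S\subseteq x\subseteq\bigcup S. \tag{1}$$

**Definitions.** A set $R$ is an *$r$-generative presentation* of $f=T_1\vee\dots\vee T_s$ if every member of $R$ satisfies $f$, and every $T_i$ is the *lgg* of at most $r$ members of $R$, its *generators*. We write $p=|R|$. A learner reads $R$ and a bound $s$ on the number of terms, and draws examples labelled by $f$ from an arbitrary distribution. With probability at least $2/3$ it must output a hypothesis with error at most $\varepsilon$. It has *exponent* $e\ge1$ if it runs in time $p^e\,\mathrm{poly}(n,s,1/\varepsilon)$.¹

A *union of halfspaces* is a disjunction of linear inequalities, with integer coefficients written in binary. Every DNF is one.

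We use the hypotheses of [Impagliazzo and Paturi, 2001] for bounded-error randomized algorithms. *SETH* says that for every $\zeta>0$ there is a $q$ such that $q$-SAT on $N$ variables cannot be solved in time $O(2^{(1-\zeta)N})$. *ETH* says that for some $\zeta>0$, 3-SAT cannot be solved in time $O(2^{\zeta N})$.

The upper bounds are simple refinements of Ling's algorithms.

**Theorem 2.1** *Fix $r,k\ge2$. From $r$-generative presentations, DNF is learnable by DNF with exponent $r$, and $k$-term DNF is learnable by $k$-term DNF with exponent $r(k-1)$. For $k=2$, exponent $r-1$ suffices.*

*Proof.* By Occam's razor [Blumer *et al.*, 1989], it suffices to fit a sample of polynomial size $m$, using $O(s\log m)$ terms in the first case and $k$ terms in the others.

For general DNF, list the at most $p^r$ candidate terms, discard those that cover a negative example, and cover the positive examples greedily.

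For $k$-term DNF, try all choices of $k-1$ candidates. Complete each choice with the *lgg* of the positive examples left uncovered, if there are any. When the choice is $T_1,\dots,T_{k-1}$, the added term implies $T_k$, so the result is consistent.

For $k=2$, if $T_1$ implies $T_2$, the *lgg* of all positive examples is consistent. Otherwise some generator of $T_1$ violates a literal of $T_2$. All members of $R$ that violate this literal satisfy $T_1$. Hence $T_1$ is the *lgg* of these members together with at most $r-1$ others. After computing one *lgg* for each literal, we have only $2np^{r-1}$ candidates for $T_1$. ∎

¹ Ling requires $p$ to be bounded by some polynomial in $n$ and the size of $f$. Our instances in Section 5 have $p\le n^{O(1)}$. In Section 6 this can be arranged by adding $p^{\zeta}$ variables that are always false, for a small constant $\zeta>0$.

## 3 Intuitions of Hard Presentations

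A presentation is unhelpful if it is generative for many targets at once. We split an $N$-bit assignment into $r$ parts and put generators for every possible value of each part into $R$. Then $p$ is about $2^{N/r}$, and choosing generators amounts to choosing an assignment.

The difficulty is that the learner need not choose generators. It may output nearly $2^N$ arbitrary halfspaces, and we must show that even these cannot succeed unless a given formula is satisfiable. The usual reductions to colouring lengthen the witness, and any constant factor in its length changes the exponent.

We therefore construct a hypergraph colouring problem whose witness is the assignment itself. The colour of a vertex is a *linear* function of the assignment, so it is the sum of $r$ bits, one from each part. This lets $r$ generators, each depending on one part only, describe the colour classes.

## 4 Colourings by Linear Functions

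Throughout Sections 4 and 5, $N$ is large compared with all constants. Let $W=GF(2)^{N+1}$.

### 4.1 Linear Tests

**Definitions.** A *test* consists of a subspace $U\subseteq W$ and a set $\mathcal A$ of linear maps $U\to GF(2)$. A vector $y\in W$ *passes* if the map $u\mapsto\langle u,y\rangle$ is in $\mathcal A$. A *$d$-tester* is a nonempty list of tests with $\dim U\le d$. It is *satisfiable* if some $y$ passes all its tests. It is *$\sigma$-sound* if every $y$ passes at most a fraction $\sigma$ of them.

Any condition on the values of $d$ linear forms in $y$ is such a test. We use two known facts.

*Sparsification* [Impagliazzo *et al.*, 2001]. For fixed $q$ and $\beta>0$, a $q$-CNF on $N$ variables can be written, in time $2^{\beta N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\beta N}$ $q$-CNFs on the same variables, each with $O(N)$ clauses.

*Multiplication codes* [Garcia and Stichtenoth, 1996, Shum *et al.*, 2001]. For fixed $q$ there is a finite field $\mathbb F$ of characteristic 2 such that, for every $m$, the following can be constructed in polynomial time for some $m'=O(m)$:²

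- a linear map $Enc:\mathbb F^m\to\mathbb F^{m'}$ whose output begins with its input;
- a linear code $\mathcal C\subseteq\mathbb F^{m'}$, of distance at least $m'/2$, that contains every coordinatewise product of $q$ outputs of $Enc$.

The next lemma adapts the protocols of [Aaronson and Wigderson, 2009, Abboud *et al.*, 2017, Rubinstein, 2018, Karthik *et al.*, 2019]. Those protocols detect false clauses by adding in large characteristic. We need characteristic 2, and use sparse parity checks [Gallager, 1962] instead. Related proofs with linear queries, of length $O(N)$, appear in [Bitansky *et al.*, 2024].

**Lemma 4.1** *For all $q$ and $\beta,\sigma>0$, there are a constant $d$ and a randomized algorithm with the following properties. Given a $q$-CNF $\varphi$ on $N$ variables, it outputs at most $2^{2\beta N}$ $d$-testers of polynomial size, in time $2^{2\beta N}\mathrm{poly}(N)$. If $\varphi$ is satisfiable, some tester is satisfiable. Otherwise, with probability at least $8/9$, all are $\sigma$-sound.*

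*Proof.* Sparsify $\varphi$. By repeating literals and adding tautologies, give every resulting formula exactly $M=\Theta(N)$ clauses of $q$ literals. Let $\lambda\in(0,1)$ be a constant, chosen below.

Throw each of the $M$ clause indices four times, independently and uniformly, into $\lceil\lambda M\rceil$ bins. The same throws serve all the formulas. Call a set of indices *unseen* if every bin receives an even number of its throws. The throws of an unseen set of size $u$ can be paired within bins, and there are at most $(4u)^{2u}$ pairings. So the expected number of unseen sets of size $u$ is at most

$$\left(\frac{3M}{u}\right)^u\left(\frac{4u}{\lambda M}\right)^{2u}=\left(\frac{48u}{\lambda^2M}\right)^u .$$

This is at most $10^{-u}$ for $u\le\lambda^2M/480$. Thus, with probability at least $8/9$, every nonempty unseen set has more than $\lambda^2M/480$ members.

Cut the contents of each bin into groups of $B=\lceil1/\lambda\rceil$ entries, filling incomplete groups with tautologies. There are $m\le6\lambda M$ groups.

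Fix one of the sparse formulas. For an assignment $w$, let $u_{il}(w)\in\{0,1\}^m$ have a 1 in coordinate $j$ exactly when $w$ falsifies literal $l$ of clause $i$ of group $j$. This is an affine function of $w$. Put

$$\Pi(w)=\sum_{i=1}^{B}\prod_{l=1}^q Enc(u_{il}(w))\in\mathcal C .$$

For $j\le m$, the coordinate $\Pi(w)_j$ is the parity of the number of false clauses in group $j$, counted with multiplicity.

Form one tester for each $\pi\in\mathcal C$ that begins with $m$ zeros. There are at most $|\mathbb F|^{m'}$ such words, and we choose $\lambda$ so that this is at most $2^{\beta N}$. The tester has one test for each coordinate $j\le m'$ and each of the $M$ clauses $C$. This test requires that

$$y=(w,1),\qquad \Pi(w)_j=\pi_j,\qquad w\text{ satisfies }C.$$

These conditions depend on at most $1+Bq\log_2|\mathbb F|+q$ linear forms in $y$.

If $w$ satisfies the formula, then $(w,1)$ passes all tests for $\pi=\Pi(w)$. Suppose instead that the formula is unsatisfiable and that the throws are as above. A vector ending in 0 fails every test. If $\Pi(w)\ne\pi$, then $(w,1)$ fails at least half the tests. If $\Pi(w)=\pi$, the false clauses form a nonempty unseen set, so $(w,1)$ fails at least a fraction $\lambda^2/480$ of the tests.

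Finally, replace each tester by the list of all conjunctions of $\rho$ of its tests, taken in order and with repetition. A large constant $\rho$ gives soundness $\sigma$. ∎

² Take $|\mathbb F|=Q^2$, where $Q>4q$ is a power of 2. Level $j$ of the Garcia–Stichtenoth tower has genus at most $Q^j$, and has $m'=(Q-1)Q^j$ rational evaluation places other than $P_\infty$. Choose the least $j\ge1$ with $Q^j\ge m$. The code of the divisor $2Q^jP_\infty$ has dimension at least $m$, and gives $Enc$ after Gaussian elimination and reordering of coordinates. The code of $2qQ^jP_\infty$ is $\mathcal C$.

### 4.2 From Tests to Hypergraphs

Fix $\beta>0$, and put $t=\lceil\beta N\rceil$ and $\eta=N/2^t$. Our vertices form the small-bias space of [Alon *et al.*, 1992]. Let $V=GF(2^t)^2$, regard field elements as $t$-bit vectors, and define

$$g(x,z)=(\langle 1,z\rangle,\langle x,z\rangle,\dots,\langle x^N,z\rangle)\in W .$$

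A vector $y\in W$ gives the vertex $v$ the *colour* $\langle g(v),y\rangle$. Write $\chi_y(v)=(-1)^{\langle g(v),y\rangle}$.

The colour of $(x,z)$ is $\langle P_y(x),z\rangle$, where $P_y(X)=\sum_{i=0}^Ny_iX^i$. For $y\ne0$ this polynomial has at most $N$ roots, so

$$|\mathbf E_{v\in V}\,\chi_y(v)|\le\eta. \tag{2}$$

**Lemma 4.2** *For all $\alpha\in(0,1)$, $\beta>0$ and $d$, there are constants $K,\kappa>0$ and a polynomial time sampler that, given a $d$-tester, either fails or outputs an edge $E\subseteq V$ with $|E|\le K$. It has two properties.*

*(a) If $y$ passes all tests, every edge that can be output contains both colours of $y$.*

*(b) If the tester is $\alpha/12$-sound and $A\subseteq V$ has $|A|\ge\alpha|V|$, then with probability at least $\kappa$ the sampler outputs an edge contained in $A$.*

*Proof.* Let $L=\lceil2/\beta\rceil$, so that $|W|\eta^L=o(1)$. To draw a *bundle* for $u\in W$, choose $x_1,\dots,x_{2L}\in GF(2^t)$ independently and uniformly. Fail unless the linear map

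$$(z_1,\dots,z_{2L})\mapsto\sum_i g(x_i,z_i)$$

is onto $W$. Otherwise choose a uniform preimage of $u$, and return the $2L$ vertices $(x_i,z_i)$. If the map is not onto, some nonzero $P_y$ vanishes at every $x_i$. Failure therefore has probability at most $|W|\eta^{2L}$.

The sampler chooses a uniform test $(U,\mathcal A)$ and a uniform subset $S\subseteq U$. It fails if some map in $\mathcal A$ vanishes on all of $S$. Otherwise it draws an independent bundle for each $u\in S$ and, if none fails, outputs their union. We may take $K=2L\cdot2^d$.

For (a), the map $\langle\cdot,y\rangle$ is in $\mathcal A$, so some $u\in S$ has $\langle u,y\rangle=1$. An odd number of the $2L$ entries of its bundle have colour 1. Hence both colours occur.

For (b), put $b(y)=\mathbf E_{v\in A}\chi_y(v)$. We proceed in three steps. The first is the usual proof of the Johnson bound, and the second is a form of Bogolyubov's argument on sumsets.

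*Step 1: the coefficients have bounded total weight.* Let

$$H=\{y: b(y)^2\ge2\eta/\alpha\},\qquad Z=\sum_{y\in H}b(y)^2,\qquad F=\sum_{y\in H}b(y)\chi_y.$$

Then $\mathbf E_AF=Z$ and $|H|\le\alpha Z/(2\eta)$. By (2) and Cauchy–Schwarz,

$$\alpha Z^2\le\alpha\,\mathbf E_AF^2\le\mathbf E_VF^2\le Z+\eta|H|Z\le Z+\alpha Z^2/2 .$$

So $Z\le2/\alpha$, and

$$\sum_{y\in W}b(y)^{2L}\le 2/\alpha+|W|(2\eta/\alpha)^L\le3/\alpha. \tag{3}$$

*Step 2: at least half the tests have a suitable set $S$.* Let $\psi(u)$ be $|W|$ times the probability that $\sum_i g(v_i)=u$, for $2L$ independent uniform vertices $v_i\in A$. By Fourier inversion,

$$\psi(u)=\sum_y b(y)^{2L}(-1)^{\langle u,y\rangle}.$$

For a test $(U,\mathcal A)$ and a linear map $\mu:U\to GF(2)$, put

$$G(\mu)=\mathbf E_{u\in U}\,\psi(u)(-1)^{\mu(u)}=\sum_{y\,:\,\langle\cdot,y\rangle=\mu\text{ on }U}b(y)^{2L}.$$

By soundness and (3), the average of $\sum_{\mu\in\mathcal A}G(\mu)$ over the tests is at most $1/4$. So for at least half the tests, every $\mu\in\mathcal A$ has $G(\mu)<1/2$.

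Fix such a test, and let $S^*=\{u\in U:\psi(u)\ge1/4\}$. We have $G(0)\ge b(0)^{2L}=1$. If $\mu$ vanishes on $S^*$, then

$$G(\mu)=G(0)-2\,\mathbf E_{u\in U}\big[\psi(u)\mathbf 1_{\mu(u)=1}\big]\ge1/2 .$$

Hence no member of $\mathcal A$ vanishes on $S^*$.

*Step 3: the bundles fall inside $A$.* Consider a tuple of $2L$ vertices whose linear map is onto and whose vectors sum to $u$. It is returned as the bundle for $u$ with probability $|W|/|V|^{2L}$. So, for $u\in S^*$, the bundle succeeds and lies in $A$ with probability at least

$$\alpha^{2L}\psi(u)-|W|^2\eta^{2L}\ge\alpha^{2L}/5 .$$

The sampler chooses $S=S^*$ with probability at least $2^{-2^d}$. Thus (b) holds with $\kappa=\frac12(\alpha^{2L}/10)^{2^d}$. ∎

## 5 Learning General DNF from Generative Examples

Fix $r\ge2$ and $\beta>0$, and put $\alpha=2^{-2-4/\beta}$. Given a $d$-tester, take $t,V,K,\kappa$ and the sampler from Section 4.2.

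### 5.1 The Presentation

The variables are the triples $(i,v,j)$ with $i\in[t]$, $v\in V$ and $j\in[r]$. We call $i$ the *row* and $j$ the *layer*. Let $\Lambda_j$ be the set of variables in layer $j$.

Split the coordinates of $W$ into $r$ nearly equal parts, and write $y^j$ and $g^j(v)$ for the parts of $y$ and $g(v)$. For every possible value $\xi$ of part $j$ and every $z\in GF(2)^t$, let

$$a(j,\xi,z)=\{(i,v,j):\langle g^j(v),\xi\rangle=z_i\}.$$

The set $R$ consists of all these examples, the $r$ layers, and the empty set. It does not depend on the tester.

For $y\in W$, let $f_y$ be the disjunction of the terms

$$x\subseteq\Lambda_j\quad(j\in[r]),\qquad\qquad x\subseteq\bigcup_{j=1}^r a(j,y^j,z^j)\quad(z^1,\dots,z^r\in GF(2)^t).$$

By (1), a term of the first kind is $lgg(\{\emptyset,\Lambda_j\})$. A term of the second kind is the *lgg* of the $r$ displayed examples, since they lie in different layers and so have empty intersection. Every member of $R$ satisfies a term of the first kind. Thus $R$ is an $r$-generative presentation of every $f_y$, with

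$$p=O(2^{N/r+\beta N}),\qquad n=rt4^t,\qquad s=2^{rt}+r. \tag{4}$$

### 5.2 Completeness and Soundness

To *place* a vertex $v$ in row $i$ means to set $(i,v,j)$ true in all $r$ layers. Labelled examples are drawn as follows.

1. Draw independent uniform $v_1,\dots,v_t\in V$. Form $x^+$ by placing $v_i$ in row $i$, for each $i$.
2. Draw a uniform sequence $i_0,\dots,i_K$ of distinct rows. Run the sampler to get an edge $E$.
3. Let $\ell=|E\setminus\{v_{i_0}\}|$. Form $x^-$ from $x^+$ by placing all of $E$ in row $i_0$ and emptying rows $i_1,\dots,i_\ell$.
4. Output $x^+$ as positive or $x^-$ as negative, with equal probability. If the sampler failed, output $x^+$ as positive.

**Lemma 5.1** *If $y$ passes all tests, all labels agree with $f_y$.*

*Proof.* The example $x^+$ satisfies the term with $z^j_i=\langle g^j(v_i),y^j\rangle$. The example $x^-$ meets every layer, so it satisfies no term of the first kind. If it satisfied a term of the second kind, every vertex of $E$ would have colour $\sum_jz^j_{i_0}$. This contradicts Lemma 4.2(a). ∎

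**Lemma 5.2** *If the tester is $\alpha/12$-sound, every union $h$ of at most $2^N$ halfspaces has error at least $3\varepsilon$, where*

$$\varepsilon=\frac{\kappa}{18(K+1)3^{K+1}}.$$

*Proof.* Write each halfspace in the form "the total weight of the true variables is at least a threshold". For one halfspace, let $\omega_i(v)$ be the sum over $j$ of the weights of $(i,v,j)$. Given $v_1,\dots,v_t$, call row $i$ *low* if the set

$$A_i=\{v:\omega_i(v)\ge\omega_i(v_i)\}$$

has at least $\alpha|V|$ members.

The values of $v_i$ for which row $i$ is not low all belong to the set $A_i$ determined by the lightest of them. So each row fails to be low with probability less than $\alpha$, independently of the other rows. The probability that at least $t/2$ rows fail is at most $2^t\alpha^{t/2}\le2^{-2N}$. Hence, except with probability $2^{-N}$, every halfspace of $h$ has at least $t/2$ low rows.

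If $h$ rejects $x^+$ with probability at least $1/2$, its error is at least $1/4$ and we are done. Otherwise, with probability at least $1/3$, some halfspace accepts $x^+$ and has at least $t/2$ low rows. Fix such an $x^+$ and such a halfspace.

With probability at least $3^{-K-1}$, all of $i_0,\dots,i_K$ are low. Their order is uniform, so with conditional probability at least $1/(K+1)$, row $i_0$ has the largest $\omega_i(v_i)$ among them. The sampler is independent of these choices. By Lemma 4.2(b), it outputs $E\subseteq A_{i_0}$ with probability at least $\kappa$.

When all this happens, step 3 adds $\ell$ vertices of weight at least $\omega_{i_0}(v_{i_0})$, and removes $\ell$ vertices of at most that weight. So the halfspace accepts $x^-$. Step 4 outputs $x^-$ with probability $1/2$, and multiplying the probabilities gives $3\varepsilon$. ∎

### 5.3 The Lower Bound

**Theorem 5.1** *Fix $r\ge2$, $1\le e<r$ and $c\ge1$. For every $q$ and $\zeta>0$, there is a constant $\varepsilon>0$ with the following property. If DNF is learnable from $r$-generative presentations by unions of halfspaces, with error $\varepsilon$, in time $O(p^e(ns)^c)$, then $q$-SAT has a randomized algorithm with time $O(2^{(e/r+\zeta)N})$.*

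*Proof.* We may assume $e/r+\zeta<1$. Let $\beta$ be small in terms of $r,c,\zeta$. Apply Lemma 4.1 to the input $\varphi$ with $\sigma=\alpha/12$, and take $\varepsilon$ from Lemma 5.2.

For each tester, run the learner on $R$ with the examples of Section 5.2, and stop it at its time bound. If it outputs a union of halfspaces, measure the error on $N^2$ fresh examples. Accept if some measured error is at most $2\varepsilon$.

Writing $R$ takes time $pn\,\mathrm{poly}(N)$, and drawing an example takes time $n\,\mathrm{poly}(N)$. A hypothesis can be evaluated in time nearly linear in its length plus $n$. By (4), the total time is $2^{(e/r+O(\beta))N}$, where the implied constant depends only on $r$ and $c$. For small $\beta$ this is within the claimed bound. In particular, every hypothesis has at most $2^N$ halfspaces.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every measured error differs from the true error by less than $\varepsilon$. If $\varphi$ is satisfiable, Lemma 5.1 shows that one run is on a legitimate learning problem, so we accept with probability at least $2/3-o(1)$. If not, Lemmas 4.1 and 5.2 show that we accept with probability at most $1/9+o(1)$. A constant number of repetitions completes the proof. ∎

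**Theorem 5.2** *Assume SETH. For all $r\ge2$, $1\le e<r$ and $c\ge1$, there is a constant $\varepsilon>0$ such that DNF is not learnable from $r$-generative presentations by unions of halfspaces, with error $\varepsilon$, in time $O(p^e(ns)^c)$. Hence the best exponent is exactly $r$, both for DNF hypotheses and for unions of halfspaces.*

*Proof.* Put $\zeta=(1-e/r)/2$, take $q$ from SETH, and apply Theorem 5.1. Theorem 2.1 gives the upper bound. ∎

**Corollary 5.1** *Assume ETH, and let $r(n)\to\infty$. Then DNF is not learnable from $r(n)$-generative presentations by unions of halfspaces in time $\mathrm{poly}(n,s,1/\varepsilon)$, even when $p\le n$.*

*Proof.* Suppose time $O((ns/\varepsilon)^c)$ suffices, with $c\ge1$. Fix any $r>c$, and take $n_0$ such that $r(n)\ge r$ for all $n\ge n_0$. Given an instance with an $r$-generative presentation, add $p+n_0$ variables that are false in every example and negated in every term. The supposed learner now applies, and for fixed $\varepsilon$ it takes time $O(p^c(ns)^c)$. By Theorem 5.1, 3-SAT is solvable in time $O(2^{(c/r+\zeta)N})$. Since $r$ and $\zeta$ are arbitrary, ETH fails. ∎

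## 6 Learning k-Term DNF from Generative Examples

With only $k$ terms, we cannot spend extra terms on making the unused generators positive. Instead, each term will cover the possible generators of other terms. Theorem 2.1 suggests that only $k-1$ terms can carry independent information, so we tie the terms together by parity.

### 6.1 The Presentation

Let $\varphi$ be a $q$-CNF on $N$ variables. For $k\ge3$, take a grid with $k$ rows and $r$ columns. Mark as *spare* a set of $\max(k,r)$ cells that meets every row and every column. For $k=2$, take two rows and $r-1$ columns, and mark the second row as spare. The number of other cells is

$$D=kr-\max(k,r)\quad(k\ge3),\qquad\qquad D=r-1\quad(k=2).$$

Each cell $(i,j)$ holds a string $y_{ij}$ of $b=\lceil N/D\rceil$ bits. The bits of the non-spare cells are the variables of $\varphi$, padded if necessary. Any assignment can be extended to the spare cells so that $\sum_iy_{ij}=0$ over $GF(2)$ in every column $j$.

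The learning problem has one *region* $P_i$ of variables for each row $i$. The region contains a variable $(i,C)$ for each clause $C$. It also contains variables $(i,j,l,0)$ and $(i,j,l,1)$ for each column $j$ and each $l\in[b]$. Let $O_i$ be the union of the regions other than $P_i$.

For $\xi\in\{0,1\}^b$, let $F(i,j,\xi)\subseteq P_i$ consist of the variables $(i,j,l,1-\xi_l)$ for all $l$, and the variables $(i,C)$ for which putting $\xi$ in cell $(i,j)$ makes a literal of $C$ true. A spare cell makes no literal true.

- For $k=2$, let $R$ consist of $O_1$, $O_2$ and all the sets $F(i,j,\xi)$.
- For $k\ge3$, divide the regions of $O_i$ into two nonempty groups, with unions $O_i'$ and $O_i''$. Let $R$ consist of all the sets $F(i,1,\xi)\cup O_i'$, and all the sets $F(i,j,\xi)\cup O_i''$ with $j\ge2$.

In both cases $p=O(2^{N/D})$ and $n=\mathrm{poly}(N)$.

Given a filling $y$ of the grid, let

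$$Y_i=P_i\setminus\bigcup_jF(i,j,y_{ij}).$$

This set consists of the variables naming the true bit values of row $i$, and those naming the clauses that row $i$ does not satisfy. Let $T_i$ be the term $x\cap Y_i=\emptyset$.

Every member of $R$ misses a whole region, and so satisfies $T_1\vee\dots\vee T_k$. For row $i$, take the members of $R$ with $\xi=y_{ij}$, together with $O_i$ when $k=2$. The union of these $r$ examples is the complement of $Y_i$. Their intersection is empty. For $k=2$ this holds because $O_i$ misses $P_i$. For $k\ge3$ it holds because $O_i'$ and $O_i''$ are disjoint, each bit variable belongs to only one column, and the spare cell of the row contributes no clause variable. By (1) these examples generate $T_i$. So $R$ is an $r$-generative presentation of $T_1\vee\dots\vee T_k$.

### 6.2 The Sample

The positive examples are:

- (P1) each $O_i$;
- (P2) each set $\{(i,j,l,\theta_i):i\in[k]\}$, for all $j,l$ and all bits $\theta_1,\dots,\theta_k$ of odd sum;
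- (P3) each set $\{(i,C):i\in[k]\}$.

The negative examples are:

- (N1) the set of all variables;
- (N2) each set $O_i\cup\{(i,j,l,0),(i,j,l,1)\}$;
- (N3) for each $i$ and $C$, the set consisting of $O_i$, the variable $(i,C)$, and all $(i,j,l,\theta)$ such that giving that bit the value $\theta$ makes a literal of $C$ true.

**Lemma 6.1** *If $\varphi$ is satisfiable, the sample is consistent with a $k$-term DNF that has $R$ as an $r$-generative presentation. If the sample is consistent with any DNF of at most $k$ terms, then $\varphi$ is satisfiable.*

*Proof.* Extend a satisfying assignment so that the columns sum to zero, and take the terms above. An example is accepted exactly when it misses some $Y_i$. This holds for (P1). It holds for (P2) because some $\theta_i$ differs from the true bit, and for (P3) because some row satisfies $C$.

The examples (N1) and (N2) meet every $Y_i$. An example (N3) contains $Y_{i'}$ for all $i'\ne i$. It meets $Y_i$ in a bit variable if row $i$ satisfies $C$, and in $(i,C)$ otherwise. So all negative examples are rejected.

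Conversely, let $h$ be consistent and have at most $k$ terms. A term true on two examples is true on their union. By (N1), no term covers two of the $O_i$. So $h$ has exactly $k$ terms, which we number so that term $i$ covers $O_i$. Its unnegated variables lie in $O_i$, and its negated variables form a set $Y_i'\subseteq P_i$. Therefore the examples (N2) and (N3) for row $i$ meet $Y_i'$, while every positive example misses some $Y_i'$.

By (N2), $Y_i'$ contains at least one value for each bit of row $i$. If it contained both values for some bit, we could choose an example (P2) meeting all of $Y_1',\dots,Y_k'$. So the values are unique and define an assignment. For any clause $C$, (P3) gives a row $i$ with $(i,C)\notin Y_i'$. By (N3), $Y_i'$ then contains a bit value that satisfies $C$. ∎

**Theorem 6.1** *Assume SETH, and fix $r,k\ge2$. Learning $k$-term DNF by $k$-term DNF from $r$-generative presentations requires exponent at least $r-1$ for $k=2$, and at least $kr-\max(k,r)$ for $k\ge3$. Thus the exponents of Theorem 2.1 are optimal whenever $k\le r$.*

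*Proof.* Suppose some exponent $e$ with $1\le e<D$ suffices. The sample has $m=\mathrm{poly}(N)$ examples. Run the learner up to its time bound, on $R$ and the uniform distribution over the sample, with $\varepsilon=1/(m+1)$. Accept if it returns a consistent DNF of at most $k$ terms. By Lemma 6.1, this solves $q$-SAT in time $2^{eN/D}\mathrm{poly}(N)$ for every $q$, contradicting SETH. ∎

## 7 Statistical Queries and Generative Examples

A *statistical query* learner [Kearns, 1998] sees all of $R$, but no random examples. Instead it may ask for the expectation of any $[-1,1]$-valued function of a labelled example, and it receives an answer within a tolerance $\tau$. A variant of the presentation of Section 5.1 lets us apply the standard argument for parities [Blum *et al.*, 1994, Kearns, 1998].

**Theorem 7.1** *Fix $r\ge2$. For infinitely many $p$, there are a distribution and a family of DNF formulas, with $n,s=p^{o(1)}$ and a common $r$-generative presentation of size $p$, such that the following holds. Any learner that makes $Q$ queries of tolerance $\tau$, and outputs a hypothesis of any form with error at most $1/2-\tau$, has $(Q+1)/\tau^2\ge p^{r-o(1)}$.*

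*Proof.* Use variables $(i,v,j)$ with $i\in[b]$, $v\in GF(2)^b$ and $j\in[r]$. For $\xi=(\xi_1,\dots,\xi_b)\in(GF(2)^b)^b$ and $z\in GF(2)^b$, let

$$a(j,\xi,z)=\{(i,v,j):\langle v,\xi_i\rangle=z_i\}.$$

Define $R$ and $f_y$, for $y=(y^1,\dots,y^r)$, as in Section 5.1. Keep a term of the second kind only when $z^1,\dots,z^r$ contain an odd number of ones in total. Then $p=2^{b^2+O(b)}$ and $n,s=2^{O(b)}$, and there are $2^{rb^2}=p^{r-o(1)}$ targets.

A random example is $\{(i,u^j_i,j):i\in[b],j\in[r]\}$, with the vectors $u^j_i$ independent and uniform. Its label under $f_y$ is $\langle u,y\rangle$.

Write a query as $\phi_0(u)+\phi_1(u)(-1)^{\text{label}}$, where $|\phi_1|\le1$. Let the oracle answer $\mathbf E\phi_0$ whenever this is within the tolerance. By Parseval's identity, it is so for all but $\tau^{-2}$ targets. Likewise, a fixed hypothesis has error at most $1/2-\tau$ for at most $\tau^{-2}$ targets.

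Fix the learner's coins and follow the run in which every answer is $\mathbf E\phi_0$. At most $Q\tau^{-2}$ targets depart from this run, so the learner succeeds on at most $(Q+1)\tau^{-2}$ targets. Averaging over the coins gives $(Q+1)\tau^{-2}\ge\frac23\cdot2^{rb^2}$. ∎

## 8 Conclusions and Further Research

Under SETH, each additional generator allowed per term costs a full factor of $p$ to a learner that outputs a DNF or a union of halfspaces. Ling's enumeration is thus essentially optimal for such learners.

Several questions remain. For $k$-term DNF with $k>r$, our exponents differ by $k-r$. The error in Theorem 5.2 depends on $r$, $e$ and $c$, and we do not know whether an absolute constant suffices. Removing all restrictions on the hypothesis in that theorem would show that SETH rules out polynomial time PAC-learning of DNF. Finally, we have not treated Ling's generative presentations of Horn clause theories, where the cost of testing a candidate clause must also be counted.
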